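\documentclass{article}
\usepackage{amsmath,amssymb,times}

\newcommand{\Z}{\mathbb Z}
\newcommand{\zn}{\mathbb Z_n}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{On the number of sets connected by a spectral unit of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amiot determined the group of rational spectral units of finite order on $\zn$. We ask how much of the homometry between \emph{sets} this group accounts for, beyond congruence and complementation. We find all $n$ for which it accounts for none. The proportion of subsets concerned is at most $2^{-(1+o(1))\sqrt{n\log_2 n}}$, and the constant $1$ is best possible. More precisely, the exponent is given by a minimum over the divisors of $n$, asymptotically for almost all even $n$ and within a factor $O(\log n)$ in general. For almost all $n$, only a vanishing fraction of the nontrivially homometric sets is explained by units of finite order.
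\end{abstract}

\section{Introduction}

Two subsets $A,B$ of $\zn$ are \emph{homometric} if the Fourier coefficients of $1_A$ and $1_B$ have the same moduli. A \emph{spectral unit} is a map $u$ on $\zn$ whose Fourier coefficients all have modulus $1$. By a theorem of Rosenblatt \cite{Ro}, $A$ and $B$ are homometric exactly when $1_B=u\star 1_A$ for some rational spectral unit $u$. We then say that $u$ \emph{connects} $A$ to $B$.

Let $T_n$ be the group of rational spectral units of finite order, and let $\delta_t$ be the unit mass at $t$. Amiot \cite{Am} described $T_n$. We use the description in the following form, which can be read off the isomorphism $\Q[\zn]\cong\prod_{d\mid n}\Q(e^{2i\pi/d})$.

\begin{Prop}\label{amiot}
$u\in T_n$ if and only if, for each $d\mid n$, there are a sign $\sigma$ and a shift $t\in\Z_d$ such that $u$ acts as $\sigma\delta_t$ on all characters of order $d$.
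\end{Prop}

This leaves open what the group does to sets, since $u\star 1_A$ is seldom a characteristic function. \emph{For which $n$ does $T_n$ connect two essentially different sets, and how many sets are concerned?}

There are two obvious cases. The unit $\delta_t$ translates every set. The unit $\frac2n1_{\zn}-\delta_0$ connects every set of size $n/2$ to its complement; this is the hexachord theorem \cite{Pa}. We set these aside, together with reflections. Throughout, $a=2\cdot1_A-1$ and $b=2\cdot 1_B-1$ are the \emph{sign vectors} of $A$ and $B$, and $\lg=\log_2$.

\begin{Def}
The pair $A,B$ is \emph{trivial} if $b(x)=\pm a(\pm x+t)$ for all $x$, for some fixed $t$ and fixed signs. Let $Z_n$ be the proportion of subsets of $\zn$ that belong to a nontrivial homometric pair. Let $P_n=2^{-D_n}$ be the proportion that belong to a nontrivial pair connected by an element of $T_n$.
\end{Def}

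Comparing Fourier coefficients, one sees that $T_n$ connects $A$ to $B$ if and only if $1_A^{\star k}=1_B^{\star k}$ for some $k\ge1$. Thus $P_n$ is also the probability that some convolution power of a random set fails to determine it up to trivial changes.

\begin{Thm}\label{exist}
$P_n=0$ if and only if $n$ is $1$, $4$, $8$, $9$, a prime, or a product of two distinct primes.
\end{Thm}

One might expect $P_n$ to be exponentially small in the remaining cases. It is usually much larger. Let $p^+(n)$ and $p^-(n)$ be the largest and smallest prime factors of $n$, and put
$$
\Lambda_\theta(n)=\min\Big\{\,d+\theta\,\frac nd\,\lg(4d)\ :\ d\mid n,\ \ d\equiv n \ (\mathrm{mod}\ 2)\Big\}.
$$
Our main result is the following. Note that $n/p^+(n)\to\infty$ along a set of integers of density one.

\begin{Thm}\label{sharp}
Let $\eps>0$. If $n$ is even and $n/p^+(n)$ is large enough, then
$$
\Lambda_{1/2-\eps}(n)\le D_n\le\Lambda_{1/2}(n).
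$$
So $D_n\sim\Lambda_{1/2}(n)$ for even $n$ as $n/p^+(n)\to\infty$. The lower bound holds for odd $n$ too. Over all integers,
$$
\liminf_{n\to\infty}\frac{D_n}{\sqrt{n\lg n}}=1 .
$$
\end{Thm}

For odd $n$, a divisor near $\sqrt n$ is no longer enough to make $D_n$ small. One needs two such divisors, one dividing the other. Let $\omega(n)$ be the number of distinct prime factors of $n$, and put
$$
\Gamma(n)=\min\{\,qh+qr\lg(4h)\ :\ n=hqr,\ q\text{ prime},\ h,r\ge1\}.
$$

\begin{Thm}\label{all}
There is an absolute constant $c>0$ such that, for all large $n$ with $P_n\neq0$,
$$
\frac{c\,\Gamma(n)}{\min(\omega(n),p^-(n))}\le D_n\le 4\,\Gamma(n).
$$
\end{Thm}

Finally we compare with homometry at large.

\begin{Thm}\label{compare}
If $n/p^+(n)$ is large enough, then $Z_n\ge2^{-\Lambda_{1/4}(n)-1}$. Moreover $P_n/Z_n\to0$ as $n/p^+(n)\to\infty$.
\end{Thm}

We do not determine the leading constant of $D_n$ when $n$ is odd or $n/p^+(n)$ is bounded, and we prove no upper bound for $Z_n$.

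Homometric sets have been enumerated for small $n$ \cite{Pa,JJ} and classified in cardinalities four and five \cite{Ro,EJ}. See \cite{MGA} for spectral units in music theory. The equation $1_A\star1_A=1_B\star1_B$ has been studied for sets with very small or very large symmetric difference \cite{YT,SX}. Thm.~\ref{sharp} remains true for this equation alone, because the unit giving the upper bound on $D_n$ has order two. The closest results in spirit are those of Keleti and Kolountzakis \cite{KK} on a different invariant, the triple correlation. They find the $n$ for which it determines every set, and bound the proportion of exceptions by $O(2^{-C_\eps n^{1-\eps}})$. We know of no earlier estimate for $P_n$.

The proofs use an anti-concentration inequality of Ferber, Jain and Zhao \cite{FJZ} and Meshulam's uncertainty inequality \cite{Me}, which we have to sharpen for rational-valued maps (Lemmas \ref{odd} and \ref{even}).

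\section{Examples}

The first three examples are the constructions needed in the proofs.

\begin{example}[Sliding a coset]\label{slide}\rm
Let $n=hqr$ with $q$ prime, and let $H=qr\zn$, of order $h$. The map
$$
u=\delta_0+\tfrac1h\,(\delta_r-\delta_0)\star1_H
$$
acts as $\delta_r$ on the characters trivial on $H$, and as the identity on the others. Hence $u\in T_n$, with order $q$. Suppose that
$$
A\cap r\zn=H,\qquad |A\cap(x+H)|=|A\cap(x+r+H)|\quad\text{for all }x\notin r\zn .
$$
Then $\frac1h1_H\star1_A$ is the sum of $1_H$ and an $r$-periodic map. So $u$ connects $A$ to $B=(A\setminus H)\cup(H+r)$.

For $h=q=2$, $r=3$ we may take $A=\{0,1,4,6\}$ and $B=4-\{0,1,3,7\}$, which is the opening example of \cite{Am} up to reflection. Moving a periodic subset is a known way of making homometric pairs; compare the four-point family of \cite{Ro}, and \cite{Go}. What matters here is how many sets it applies to.
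\end{example}

\begin{example}[A staircase]\label{stair}\rm
Let $n=p^2$ with $p$ prime. Let $A$ have exactly $j$ elements congruent to $j$ modulo $p$, for $0\le j<p$, and let $B$ be the complement of $A\cup p\zn$. Then $|A|=|B|$, and the Fourier coefficients of order $p^2$ of the two sets are opposite. At a primitive $p^{th}$ root of unity $\zeta$ the coefficients are
$$
\sum_j j\zeta^j=\frac p{\zeta-1}\qquad\text{and}\qquad -p-\frac p{\zeta-1}=-\zeta\,\frac p{\zeta-1}.
$$
So $T_n$ connects $A$ to $B$.
\end{example}

\begin{example}[Complementing outside a subgroup]\label{mirror}\rm
Let $H$ be a subgroup, and let $\alpha(x)$ be the sum of $a$ over $x+H$. Suppose that $H\subset A$ and that $\alpha(-x)=-\alpha(x)$ for $x\notin H$. The sign vector $b=-a+2\cdot1_H$ has coset sums $\alpha(-x)$. Therefore $\hat b=\overline{\hat a}$ on the characters trivial on $H$, and $\hat b=-\hat a$ on the others. In particular $|A|=|B|$, and $A,B$ are homometric. Nothing forces the connecting unit to have finite order.
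\end{example}

\begin{example}\rm
Here are some values given by Thms.~\ref{sharp} and \ref{all}; $p$ is a large prime.
\begin{itemize}
\item For $n=12^k$, $D_n\sim\sqrt{n\lg n}$.
\item For $n=2^k$, the limit points of $D_n/\sqrt{n\lg n}$ fill the interval $[1,3/\sqrt8\,]$.
\item For $n=kp$ with $k$ even, $k\to\infty$ and $k\lg p=o(p)$, $D_n\sim2p$.
\item For $n=p^3$, $D_n\asymp n^{2/3}\lg n$.
\item For $n=p^4$, $D_n\asymp n^{3/4}$, whereas $-\lg Z_n=O(\sqrt n\lg n)$ by Thm.~\ref{compare}.
\end{itemize}
\end{example}

\section{Proofs}

The \emph{spectrum} of a map $f$ is the set of characters occurring in its Fourier expansion. We write $s(f)$ and $R(f)$ for the sizes of its support and spectrum. If $f$ is rational, Galois conjugation shows that membership in the spectrum depends only on the order of the character. Probabilities refer to a uniform random sign vector $a$, unless otherwise stated.

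For $v\in T_n$ and a nonconstant $w:\zn\to\{-1,0,1\}$, let
$$
X(v,w)=\{a\in\{\pm1\}^n:\ v\star a=a-2w,\ \text{ and } a=w\text{ on the support of }w\}.
$$
Suppose that $u\in T_n$ connects a nontrivial pair $A,B$. Then $\sum u(x)=1$, so $b=u\star a$. For any way of writing $u=\pm\delta_t\star v$, the vector $v\star a$ is a sign vector other than $\pm a$. Hence
\begin{equation}\label{inX}
a\in X(v,w),\qquad\text{where } w=(a-v\star a)/2\text{ is nonconstant}.
\end{equation}

\subsection{Proof of Thm.~\ref{exist}}

\subsubsection{When nontrivial pairs exist}

Suppose that $n\neq8$ has at least three prime factors, counted with multiplicity. Write $n=hqr$, where $h,q$ are the two smallest, so that $r\ge3$. Apply Example \ref{slide} to $A=H\cup S$, where $S=\{1,1+r,\dots,1+(q-1)r\}$. Since $|A|=h+q<n/2$, the pair can only be trivial if some map $\phi(x)=\pm x+t$ sends $A$ to $B$.

Such a map permutes the classes modulo $r$ and the cosets of $H$, and $S$ is not a coset of $H$. So $\phi(H)=H+r$ and $\phi(S)=S$. Modulo $r\ge3$ the map $\phi$ fixes $0$ and $1$, so it is a translation, with $t\ne0$. But $S$ is a proper arc of the cycle $1+r\zn$ and has no nonzero period. The pair is nontrivial.

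For $n=p^2$ with $p\ge5$, use Example \ref{stair}. Complementation is excluded because $n$ is odd. A congruence from $A$ to $B$ must send the class $2$ modulo $p$ to the class $-2$, as these are the classes in which $A$ and $B$ have two elements. We can choose those elements at distance $p$ in $A$ and at distance $2p$ in $B$. Then there is no congruence.

\subsubsection{When they do not}

For $n=1,4,8,9$ all homometric pairs are trivial, as is classical.\footnote{By complementation assume $|A|\le n/2$. A set of at most three points is determined by its two smallest distances. There are eight congruence classes of four-point sets in $\Z_8$ and ten in $\Z_9$. The only coincidence of interval contents is between $\{0,1,3,4\}$ and $\{0,1,2,5\}$ in $\Z_8$, which are complementary up to translation.} In the other cases, suppose there is a nontrivial pair connected by $T_n$. By Prop.~\ref{amiot} we can choose $v$ in (\ref{inX}) acting as the identity on the characters of order $n$. If $n$ is prime, $w$ is then constant, a contradiction.

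Let $\zn=\Z_p\times\Z_q$, with $p\neq q$ prime. Then $w(x,y)=f(x)+g(y)$, and we may take $f,g$ integer-valued. Let $\alpha(x)$ and $\beta(x)$ be the averages over $y$ of $a$ and $a'=v\star a$. They lie in $[-1,1]\cap(1+\frac2q\Z)$, and Prop.~\ref{amiot} gives
$$
\beta(x)=\sigma\alpha(x-t)+c
$$
for a constant $c$. Writing means with a bar, we have $\bar\beta=\pm\bar\alpha$ and $\bar\alpha-\bar\beta=2\bar w$. Therefore
\begin{equation}\label{means}
\sigma=1\ \Rightarrow\ c=-2\bar w\in\tfrac2q\Z,\qquad\qquad \sigma=-1\ \Rightarrow\ c\,\bar w=0 .
\end{equation}

\emph{First case: $w$ depends on one variable}, say $w=f(x)$. We claim that $c=0$. If $\sigma=1$, then $\bar w\in\frac1p\Z\cap\frac1q\Z=\Z$ and $|\bar w|<1$, so $c=0$. If $\sigma=-1$ and $\bar w=0$, then $f$, and hence $\beta$, takes both values $\pm1$. So $c=\beta(x)+\alpha(x-t)$ is both $\ge0$ and $\le0$.

Since $|\beta|=|\alpha|$, it follows that $|\alpha|$ has period $t$. If $t\ne0$, then $|\alpha|=1$ everywhere, so $a=\alpha$ and $a'=\beta$, and the pair is trivial. If $t=0$, then $\sigma=-1$ and $\alpha=f$. For odd $q$, $\alpha$ never vanishes, so $a'=-a$. For $q=2$ we get $a'(x,y)=-a(x,y+1)$. Again the pair is trivial.

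\emph{Second case: neither $f$ nor $g$ is constant.} Their oscillations add up to at most $2$, so $w=1_U(x)+1_V(y)-1$ for proper nonempty subsets $U,V$ (as in \cite[Lemma 2.18]{KK}). By symmetry assume $p$ odd, and put $\eta=|V|/q$. As $\bar w=|U|/p+\eta-1\notin\frac1q\Z$, (\ref{means}) forces $\sigma=-1$ and $c=0$. Then $\gamma=\alpha-\eta$ satisfies
$$
\gamma(x)+\gamma(x-t)=2(1_U(x)-1).
$$
An alternating sum over $p$ steps shows that $\gamma$ is integer-valued. So its values are $0$ or $-1$, and the equation gives $\gamma=1_U-1$. Thus both $\eta$ and $\eta-1$ lie in $1+\frac2q\Z$. This forces $q=2$ and then $\eta\in\Z$, which is absurd. \qed

\subsection{Proof of Thm.~\ref{sharp}}

We first show that only units differing from some $\pm\delta_t$ in few eigenvalues matter. For such a unit, $w$ has a cost for its support and a cost for its spectrum, and an uncertainty inequality balances the two.

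\subsubsection{Units far from a translation}

The next lemma is in the spirit of \cite{FKN,AN}. Finite order is used to pass from the rank to the entries.

\begin{Lemma}\label{far}
For each $\gamma>0$ there is $c>0$ with the following property. If $u\in T_n$ and $R(u\pm\delta_t)>\gamma n$ for all $t$ and both signs, then $u\star a$ is a sign vector with probability at most $e^{-cn}$.
\end{Lemma}

The eigenvalues of $v=\pm\delta_{-t}\star u$ at the characters of a given order run evenly through the primitive $k^{th}$ roots of unity, for some $k$. If $k>1$, their mean is $\mu(k)/\varphi(k)\le\frac12$. Since $v(0)$ is the mean of all the eigenvalues, $|u(t)|\le1-\gamma/2$ for all $t$.

Let $Y=(u\star a)(0)$. From $\sum u(t)^2=1$ we get $\EE Y^6\le15$ and
$$
\EE(Y^2-1)^2=2-2\sum u(t)^4\ge\gamma .
$$
As $(Y^2-1)^2\le\big||Y|-1\big|\,(|Y|+1)^3$ and $\EE(|Y|+1)^6\le512$, the Cauchy--Schwarz inequality gives $\EE(|Y|-1)^2\ge\gamma^2/512$.

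Let $\Delta(a)$ be the Hamming distance from $a$ to the event in question, assumed nonempty. Convolution by $u$ is a Euclidean isometry, so $\sum_x(|u\star a(x)|-1)^2\le4\Delta(a)$. Hence $\EE\Delta\ge\gamma^2n/2048$. The bounded differences inequality \cite{Mc} gives $\PP(\Delta=0)\le\exp(-2(\EE\Delta)^2/n)$. \qed

\subsubsection{Units close to a translation}

We use the following result \cite[Thm.~1.11]{FJZ}. Let real vectors $c_x$ be partitioned into an even number $\ell$ of classes, of ranks $r_1,\dots,r_\ell$. Then, for every vector $z$,
\begin{equation}\label{fjz}
\PP\Big(\sum_x a(x)c_x=z\Big)\le\Big(2^{-\ell}\binom{\ell}{\ell/2}\Big)^{(r_1+\dots+r_\ell)/\ell}\le\ell^{-(r_1+\dots+r_\ell)/(2\ell)} .
\end{equation}

When $X=X(v,w)$ is nonempty, let $m\in[-1,1]^n$ be the average of its elements. We call $M=\sum m(x)^2$ its \emph{mass}.

\begin{Lemma}\label{near}
Let $X=X(v,w)$ be nonempty, $s=s(w)$ and $R=R(\delta_0-v)$. Then $\PP(X)\le e^{-M/2}$ and $\PP(X)\le2^{-s}$. If $R,s\le n/2$, then
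$$
\PP(X)\le2^{-s}\Big(\frac n{2R}\Big)^{-(1/2-s/n)R}.
$$
\end{Lemma}

By Jensen's inequality, $\PP(X)e^{M}\le\EE e^{\langle a,m\rangle}\le e^{M/2}$. The condition on the support of $w$ has probability $2^{-s}$.

Let $c_x$ be the columns of the circulant matrix of $\delta_0-v$. Any $R$ consecutive columns are independent, since a relation between them is a polynomial of degree less than $R$ with $R$ distinct roots. Split the columns into $\ell=2\lfloor n/(2R)\rfloor\ge n/(2R)$ intervals of length at least $R$. Condition on the values of $a$ on the support of $w$, and replace the corresponding columns by $0$. The ranks now add up to at least $\ell R-s\ge\ell R(1-2s/n)$, and (\ref{fjz}) applies. \qed

Put $\psi(R)=R\lg(4n/R)$. This function is increasing and concave on $(0,n]$.

\begin{Prop}\label{reduce}
Let $0<\eps\le\frac14$. There is $c>0$ such that, for all large $n$, either $D_n\ge cn$, or there is a nonempty $X(v,w)$, of mass $M$, with
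$$
D_n\ge s(w)+(\tfrac12-\eps)\,\psi(R(w))\qquad\text{and}\qquad D_n\ge\tfrac14M+\tfrac18\psi(R(w)).
$$
\end{Prop}

Write $R_v=R(\delta_0-v)$. If $X(v,w)$ is nonempty, then $w$ lies in the image of convolution by $\delta_0-v$, which has dimension $R_v$. So $1\le R(w)\le R_v$, and each $v$ allows at most $3^{R_v}$ maps $w$. By Prop.~\ref{amiot}, summing over the pairs with $X(v,w)\ne\emptyset$,
\begin{equation}\label{entropy}
\sum_{v,w}6^{-R_v}\le\sum_v2^{-R_v}\le\prod_{d\ge1}\big(1+2d\,2^{-\varphi(d)}\big)=:C_0<\infty .
\end{equation}
Put $C=12C_0$. Choose $\gamma>0$ so small that $\gamma\lg C\le\eps/4$ and
$$
(\tfrac12-\tfrac\eps2)\lg(x/2)\ge(\tfrac12-\eps)\lg(4x)+2\lg C\qquad\text{for all }x\ge1/\gamma .
$$
Since $|T_n|\le\prod_{d\mid n}2d=e^{o(n)}$, the units of Lemma \ref{far} contribute an exponentially small amount to $P_n$. If this is at least half of $P_n$, we are done. Otherwise, by (\ref{inX}), the sets $X(v,w)$ with $R_v\le\gamma n$ have total probability at least $P_n/2$. By (\ref{entropy}) one of them, $X$, satisfies $P_n\le 2C_06^{R_v}\PP(X)$, whence
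$$
D_n\ge-\lg\PP(X)-R_v\lg C .
$$
If $s(w)>\eps n/2$, this gives $D_n\ge\eps n/4$. If not, Lemma \ref{near} gives
$$
-\lg\PP(X)\ge s(w)+(\tfrac12-\eps)\psi(R_v)+2R_v\lg C,
$$
and the first inequality follows. Averaging the last display with $-\lg\PP(X)\ge M/2$ gives the second. \qed

\subsubsection{An uncertainty inequality for rational maps}

Let $\Pi_n$ be the set of points of the plane that dominate, coordinatewise, a convex combination of the points $(d,n/d)$ with $d\mid n$. For even $n$, define $\Pi_n^{ev}$ in the same way using only even $d$. Meshulam \cite[Thm.~1.2]{Me}, extending the prime case \cite{Ta}, proved that
$$
(s(f),R(f))\in\Pi_n\qquad\text{for every nonzero }f:\zn\to\mathbb C .
$$
We need two further facts.
\begin{itemize}
\item The coordinatewise product of a point of $\Pi_k$ and a point of $\Pi_l$ lies in $\Pi_{kl}$. It lies in $\Pi^{ev}_{kl}$ if the first point is in $\Pi_k^{ev}$. (Multiply the convex combinations.) For $p$ prime, $\Pi_p$ contains $(j,p+1-j)$ for $1\le j\le p$.
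\item The \emph{slices} of $f$ along a subgroup $K$ are its restrictions to the cosets of $K$, viewed as maps on $K$. Suppose that $k$ slices are nonzero and that $\chi$ is in the spectrum of one of them. Let $N_\chi$ be the number of extensions of $\chi$ in the spectrum of $f$. This is the size of the spectrum of a nonzero map on $\zn/K$ with at most $k$ nonzero values \cite[Claim 2.1]{Me}. So $(k,N_\chi)\in\Pi_{n/|K|}$. For prime index $p$ this says $N_\chi\ge p+1-k$.
\end{itemize}

\begin{Lemma}\label{odd}
Let $n$ be odd. If $f:\zn\to\Q$ is not a multiple of the characteristic function of a coset, then $(s(f)/2,\,2R(f))\in\Pi_n$.
\end{Lemma}

We use induction on $n$, the case $n=1$ being empty. Write $s=s(f)$ and $R=R(f)$. Take a prime $p\mid n$, and let $K$ and $H$ be the subgroups of index $p$ and of order $p$. If $f$ has only one nonzero slice along $K$, apply the induction hypothesis to that slice and multiply by $(1,p)$. If $f$ is $H$-invariant, apply it on $\zn/H$ and multiply by $(p,1)$.

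So assume that $f$ is not $H$-invariant and has $k\ge2$ nonzero slices. Write $s_j=s(f_j)$ for the slices $f_j$, and let $f_0$ be a nonzero slice of smallest support.

\emph{Suppose that $p^2\mid n$.} We have $2R\ge2(p+1-k)R(f_0)\ge(p+2-k)R(f_0)$. If $(k-1)s_0\le s/2$, we conclude by multiplying $(s_0,R(f_0))$ by $(k-1,p+2-k)$.

Otherwise every $s_j$ is less than $s/2$. As $H\subset K$, some slice $f_j$ is not $H$-invariant. Then $g(x)=f_j(x)-f_j(x+n/p)$ is nonzero, has sum zero, and satisfies $s(g)\le s$. By induction, $(s/2,2R(g))\in\Pi_{n/p}$. A character in the spectrum of $g$ is in the spectrum of $f_j$ and is nontrivial on $H$. Its $p$ extensions therefore have the same order, so all of them are in the spectrum of $f$. Thus $R\ge pR(g)$, and we multiply by $(1,p)$.

\emph{Suppose that $p^2\nmid n$}, so that $\zn=K\times H$ and $f_j=f(\cdot,j)$. Let $R_0$ count the characters $\chi$ of $K$ for which $j\mapsto\hat f_j(\chi)$ is a nonzero constant, and $R_1$ those for which it is not constant. The $p-1$ extensions of $\chi$ that are nontrivial on $H$ have the same order, so
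$$
R\ge R_0+(p-1)R_1 .
$$
If $k<p$, then $R_0=0$, and $(s/2,2R)$ dominates $(s_0,pR_1)\in\Pi_n$. If $k=p$, choose $f_j\ne f_0$. Apply Meshulam's inequality to $f_0$ and to $f_0-f_j$, and multiply by $(p-2,3)$ and $(1,p)$ respectively. We get the two points
$$
\big((p-2)s_0,\ 3(R_0+R_1)\big),\qquad (s_0+s_j,\ pR_1)
$$
of $\Pi_n$. Their midpoint is dominated by $(s/2,2R)$, because $(p-1)s_0+s_j\le s$ and $p+3\le4(p-1)$. \qed

\begin{Lemma}\label{even}
Let $n$ be even. If $f:\zn\to\Q$ is nonzero and $s(f)$ is even, then $(s(f),R(f))\in\Pi_n^{ev}$.
\end{Lemma}

Slice along the largest subgroup of odd order, of index $2^\nu$, with $k$ and $f_0$ as before. If $k\ge2$, let $N$ be the least $N_\chi$ for $\chi$ in the spectrum of $f_0$. The lower boundary of $\Pi_{2^\nu}$ is the polygonal line through the points $(2^i,2^{\nu-i})$, so $(k,N)$ is in $\Pi^{ev}_{2^\nu}$. Its product with $(s(f_0),R(f_0))$ is dominated by $(s(f),R(f))$.

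If $k=1$, Lemma \ref{odd} applies to $f_0$, whose support has even size. Multiplying by $(2,2^{\nu-1})$ gives $(s(f_0),2^\nu R(f_0))=(s(f),R(f))$. \qed

\subsubsection{End of the proof}

Take $w$ as in Prop.~\ref{reduce}, and $a\in X(v,w)$. As $\sum v(x)=\pm1$, the sum of $w$ is $0$ or $\sum a(x)$. So $s(w)$ is even when $n$ is even. Thus $(s(w),R(w))$ lies in $\Pi_n$, and in $\Pi_n^{ev}$ for even $n$. Since $\psi$ is increasing and concave, Prop.~\ref{reduce} gives, for all large $n$,
\begin{equation}\label{lower}
D_n\ge\min\big(cn,\ \Lambda_{1/2-\eps}(n)\big),\qquad c=c(\eps)>0 .
\end{equation}

For the other direction we must discard trivial pairs.

\begin{Lemma}\label{trivial}
Fix a sign $\sigma$ and a map $f\ne0$. The probability that $b=\sigma a+f$ is a sign vector forming a trivial pair with $a$ is at most $8n2^{-n/2}$.
\end{Lemma}

There are at most $4n$ equations $\sigma a+f=\pm a\circ\phi$ with $\phi(x)=\pm x+t$. If $\phi$ is the identity, the equation has at most one solution. Otherwise $\phi$ has at most $n/2+1$ cycles, and a solution is determined by one value on each. \qed

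Two independent binomial variables with parameters $(h,\frac12)$ agree with probability $\binom{2h}h4^{-h}\ge(4h)^{-1/2}$. By Jensen's inequality, $q$ of them agree with probability at least $(4h)^{-(q-1)/2}$. Example \ref{slide} prescribes $qh$ values of $a$ and $r-1$ such agreements, all independent. Hence, whenever $n=hqr$ with $q$ prime,
\begin{equation}\label{upper}
P_n\ge2^{-qh}(4h)^{-(q-1)r/2}-8n2^{-n/2}.
\end{equation}

Let $N=n/p^+(n)$. There is a divisor $d$ with $d\ge N^{1/3}$ and $n/d\ge N^{1/3}$: take $p^+(n)$ if it is that large, and otherwise multiply prime factors until $N^{1/3}$ is reached. Doubling $d$ if its parity is wrong, we see that
\begin{equation}\label{small}
\Lambda_{1/2}(n)=o(n)\qquad\text{as } n/p^+(n)\to\infty .
\end{equation}
With (\ref{lower}), this proves the lower bound of the theorem. For even $n$, let $d$ attain $\Lambda_{1/2}(n)$, and take $q=2$, $h=d/2$, $r=n/d$ in (\ref{upper}). The first term is at least $\sqrt2\cdot2^{-\Lambda_{1/2}(n)}$, and the second is negligible by (\ref{small}). This proves the upper bound.

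Finally, fix $\theta>0$. If $d\le\sqrt n/\lg n$, then $\theta\frac nd\lg(4d)\ge\theta\sqrt n\lg n$. For larger $d$,
$$
d+\theta\tfrac nd\lg(4d)\ge2\sqrt{\theta n\lg(4d)}\ge(1-o(1))\sqrt{2\theta n\lg n}.
$$
By (\ref{lower}), the lower limit in the theorem is at least $1$. The value $1$ is reached along any sequence of $n$ with $n/p^+(n)\to\infty$ that have an even divisor $d\sim\frac12\sqrt{n\lg n}$. The numbers $12^k$ qualify, because $\lg3$ is irrational. \qed

\subsection{Proof of Thm.~\ref{all}}

If $\Gamma(n)\le n/4$, then (\ref{upper}) gives $D_n\le\Gamma(n)+1$ for large $n$. Otherwise $D_n\le n\le4\Gamma(n)$, as $P_n\neq0$. This is the upper bound.

Taking $h=1$ shows that $\Gamma(n)\le3n$. Let $p=p^-(n)$. For any $d\mid n$ we may take $q=p$ and either $h=d$ or $h=d/p$. This shows that $\Gamma(n)\le p\Lambda_1(n)\le4p\Lambda_{1/4}(n)$. So (\ref{lower}) gives $D_n\ge c\,\Gamma(n)/p$, which in particular settles even $n$. It remains to prove $D_n\ge c\,\Gamma(n)/\omega(n)$ for odd $n$.

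Here the support of $w$ is too crude a measure. In Example \ref{slide} it has $2h$ points, but $qh$ values of $a$ are prescribed. The mass detects this in general.

\begin{Lemma}\label{mass}
Let $n$ be odd and let $X(v,w)$ be nonempty, of mass $M$. Let $d>1$ be the largest order of a character in the spectrum of $w$. Put $h=n/d$, $q=p^-(d)$ and $k=\omega(d)$. Then $M>qh/(128k)$.
\end{Lemma}

Call a map on $\Z_d$ \emph{degenerate} if its spectrum contains no character of order $d$. We use the cuboid test, familiar from vanishing sums of roots of unity (see \cite{St}). For each prime $p\mid d$ choose a nonzero multiple $g_p$ of $d/p$ in $\Z_d$. For a set $I$ of such primes put $g_I=\sum_{p\in I}g_p$, and define
$$
LF(x)=\sum_I(-1)^{|I|}F(x+g_I).
$$
Every such operator $L$ kills the degenerate maps. We record two properties.
\begin{itemize}
\item[(a)] \emph{If $s(F)<q$ and $F(x)\ne0$, then $LF(x)=F(x)$ for some $L$. In particular $F$ is not degenerate.}

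Indeed, at most $q-2$ other points of the support lie in $x+\bigoplus_p\langle d/p\rangle$. Choose each $g_p$ different from the $p$-components of their differences with $x$.

\item[(b)] \emph{If the $g_p$ are uniform and independent, then $\EE|LF(x)-F(x)|\le\|F\|_2\sqrt{2k/q}$ for every $x$.}

Indeed, $x+g_I$ is uniform on a set of $\prod_{p\in I}(p-1)$ points, and these sets are disjoint. Apply the Cauchy--Schwarz inequality, with
$$
\sum_{I\ne\emptyset}\ \prod_{p\in I}\frac1{p-1}\le\prod_{i=0}^{k-1}\frac{q+i}{q+i-1}-1=\frac k{q-1}\le\frac{2k}q .
$$
\end{itemize}
Put $\eta=1/(128k)$ and suppose that $M\le\eta qh$. Since $m=w$ on the support of $w$, we also have $s(w)\le\eta qh$.

\emph{Step 1: $w$ nearly fills a coset of $H=d\zn$.} Let $n_p$ and $d_p$ be the largest powers of $p$ dividing $n$ and $d$. Define $\iota:\Z_d\to\zn$ by requiring, for each prime $p\mid n$, that $\iota(x)$ be congruent modulo $n_p$ to the least nonnegative residue of $x$ modulo $d_p$. Then $\iota(x)\equiv x \pmod d$. For $z\in H$ put $w_z(x)=w(\iota(x)+z)$.

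Let $\chi$ be a character of $\zn$ of order $e<d$. There is a prime $p$ with $d_p\nmid e$, and then $e$ divides $\iota(x+d/p)-\iota(x)$. So $x\mapsto\chi(\iota(x)+z)$ has period $d/p$ and is degenerate. The characters of order $d$ are trivial on $H$. Hence all the $w_z$ have the same nonzero component along the characters of order $d$, namely that of $w$.

All but at most $2\eta h$ of the $w_z$ satisfy $s(w_z)<q/2$. Their differences are degenerate, so by (a) they all equal one map $w^*\neq0$. Fix $x_0$ with $w^*(x_0)=\pm1$. Let $y(x)$ be the average of $m$ over $\iota(x)+H$. Then
$$
|y|\le1,\qquad|y(x_0)|\ge1-4\eta,\qquad\|y\|_2^2\le M/h\le\eta q .
$$

\emph{Step 2: this spreads along a cycle.} On the characters of order $d$, the unit $v$ acts as $\sigma\delta_t$ with $t\in\Z_d$. Here $(\sigma,t)\ne(1,0)$, because these characters occur in $w$. From $m-v\star m=2w$ we see that $y(x)-\sigma y(x-t)-2w^*(x)$ is degenerate. Thus, for all $L$ and $x$,
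\begin{equation}\label{cycle}
Ly(x)-\sigma Ly(x-t)=2Lw^*(x)\in2\Z .
\end{equation}

Suppose that $t\ne0$. By (\ref{cycle}), the distance from $Ly(x)$ to $2\Z$ is constant on the coset $x_0+\langle t\rangle$, which has at least $q$ elements. The distance from $y(x)$ to $2\Z$ is $|y(x)|$. By (b), $\EE|Ly(x)-y(x)|\le\sqrt{2k\eta}=\frac18$ at every point. So $|y(x)|\ge|y(x_0)|-\frac14\ge\frac12$ on the whole coset. This gives $\|y\|_2^2\ge q/4$, a contradiction.

Suppose that $t=0$, so that $\sigma=-1$. Identity (\ref{cycle}) also holds for the coset averages $y_a$ of any single $a\in X(v,w)$. Choosing $L$ by (a), we get $hLy_a(x_0)=\pm h$, which is odd. But $hLy_a(x_0)$ is a sum of $2^kh$ signs, so it is even. \qed

Now apply Prop.~\ref{reduce} with $\eps=\frac14$. If $D_n\ge cn$ we are done, since $\Gamma(n)\le3n$. Otherwise use Lemma \ref{mass}. We have $R(w)\ge\varphi(d)\ge d/(2k)$, so $\psi(R(w))\ge\frac d{2k}\lg(4h)$. With $r=d/q$,
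$$
D_n\ge\frac M4+\frac{\psi(R(w))}8\ge\frac{qh+qr\lg(4h)}{512\,k}\ge\frac{\Gamma(n)}{512\,\omega(n)} .
$$
This completes the proof of Thm.~\ref{all}. \qed

\subsection{Proof of Thm.~\ref{compare}}

Let $d$ attain $\Lambda_{1/4}(n)$, and take $|H|=d$ in Example \ref{mirror}. The condition $H\subset A$ has probability $2^{-d}$. For each pair of distinct opposite cosets, the condition $\alpha(-x)=-\alpha(x)$ has probability at least $(4d)^{-1/2}$. If a coset other than $H$ is its own opposite, then $n$ is even, hence so is $d$, and the sum over that coset vanishes with probability at least $(2d)^{-1/2}$. There are at most $n/(2d)$ conditions on coset sums, and all the conditions are independent. By Lemma \ref{trivial} and (\ref{small}),
$$
Z_n\ge2^{-d}(4d)^{-n/(4d)}-8n2^{-n/2}\ge2^{-\Lambda_{1/4}(n)-1}
$$
once $n/p^+(n)$ is large.

Since $\psi(n/d)\ge\psi(1)=\lg(4n)$ for every $d\mid n$, Thm.~\ref{sharp} gives
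$$
D_n\ge\Lambda_{3/8}(n)\ge\Lambda_{1/4}(n)+\tfrac18\lg(4n).
$$
Hence $P_n/Z_n\le2n^{-1/8}$. \qed

\end{document}
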